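\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{{\bm\sigma}}
\newcommand{\bo}{{\bm o}}
\newcommand{\bp}{{\bm p}}
\newcommand{\cL}{{\cal L}}
\newcommand{\SF}{{\sf SF}}
\newcommand{\PPoA}{{\sf PPoA}_\epsilon}
\newcommand{\CCPoA}{{\sf CCPoA}_\epsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spn}{\operatorname{span}_+}

\begin{document}

\title{A Direct Proof of the Robustness of the Approximate\\ Price of Anarchy in Generalized Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Bil\`o states that approximate pure Nash equilibria and approximate coarse correlated equilibria have the same worst-case price of anarchy in generalized weighted congestion games, and that the primal-dual method determines this value. We prove the equality in a few lines, without linear programming or smoothness. Given a coarse correlated equilibrium, we take one copy of the game for each profile in its support and scale the copy by the probability of that profile. Playing each profile in its own copy is then a pure equilibrium with the same costs. The claim about the primal-dual method follows by merging resources that have the same users. We also show that the original statement needs a correction when the approximation parameter is positive and perceived costs can be negative, and we supply one.
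\end{abstract}

\section{Introduction}

A bound on the price of anarchy of pure Nash equilibria says little when the players do not reach such an equilibrium. One would like the bound to hold also for coarse correlated equilibria, which describe the long-run outcomes of no-regret learning. In congestion games this extension costs nothing in the worst case, as shown by Roughgarden \cite{R15} for unweighted players and by Bhawalkar, Gairing and Roughgarden \cite{BGR14} for weighted ones.

Bil\`o \cite{B14} carried the result to a much wider setting. There, each player minimizes a linear combination of everybody's costs, latencies need not be monotone, equilibria are $\epsilon$-approximate, and the social function is the sum or the maximum of non-negative combinations of the costs. His proof sets up four pairs of linear programs. It obtains an optimal dual solution for pure equilibria from strong duality, and shows that this solution remains feasible for coarse correlated equilibria.

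\subsection{Our Contribution and Significance}

We derive Bil\`o's equality from the following observation (Lemma \ref{copy}):
\begin{quote}
{\em every approximate coarse correlated equilibrium becomes an approximate pure Nash equilibrium, with the same costs, in a disjoint union of scaled copies of the game.}
\end{quote}
The earlier proofs known to us, including those of special cases, find a best certificate for the upper bound, show that some game matches it, and extend it to distributions. Ours needs no certificate. It treats both social functions at once, and it asks only that the allowed latencies be closed under positive scaling. Linear programs appear only in the second claim of the theorem, which is about them.

One correction cannot be avoided. If $\epsilon>0$ and perceived costs can be negative, the theorem is false for the definitions printed in \cite{B14}; Appendix \ref{app} gives a two-player counterexample. The reason is that the pure definition counts ``not moving'' as a deviation, while the coarse correlated one does not. We count it in both. This changes nothing if $\epsilon=0$ or if perceived costs are non-negative. It also changes nothing, for any choice of the parameters, for the equilibrium inequalities with which the proof in \cite{B14} actually works, and our proof covers those as well (Remark \ref{rem-gain}).

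\subsection{Related Work}

The price of anarchy is due to Koutsoupias and Papadimitriou \cite{KP99}. Christodoulou and Koutsoupias \cite{CK05} found that its pure and correlated values agree in linear congestion games, a fact later explained by smoothness \cite{R15,BGR14}. Nadav and Roughgarden \cite{NR10} related smoothness to duality, and the primal-dual method considered here comes from \cite{B12}. Kulkarni and Mirrokni \cite{KM15} and Thang \cite{T17} obtain robust bounds from other dual programs. Chandan, Paccagnan and Marden \cite{CPM19} prove that a generalized form of smoothness is tight for another generalization of unweighted congestion games, again by matching an optimal certificate with a worst-case game.

The closest work is \cite{B14} itself, which we cite in its arXiv version. It observes that the dual constraints for a distribution are averages of those for pure profiles; Lemma \ref{copy} can be seen as a primal counterpart of this observation. The ideas in our Step 2 are not new. Keeping two strategies per player and indexing resources by pairs of sets of players is the representative model of \cite{B14}, and resources with the same users are merged in \cite{JU14,BUW22,CPM19,HCB26}.

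\subsection{Paper Organization}

Section \ref{sec-def} fixes the notation, Section \ref{sec-main} proves the theorem, and Section \ref{sec-concl} discusses the limits of the argument. The appendix justifies our departures from \cite{B14} and is not used in the proof.

\section{Definitions, Notation and Preliminaries}\label{sec-def}

Fix $n\geq 2$ players with weights $w_1,\ldots,w_n>0$, a number $\epsilon\geq 0$, a matrix $\alpha\in\R^{n\times n}$ and a non-null matrix $\beta\in\R_{\geq 0}^{n\times n}$. We write $\alpha_i$ and $\beta_i$ for their rows. A {\em latency function} is a map $\ell:\R_{\geq0}\to\R_{\geq0}$ that vanishes exactly at $0$.

Let $\cL$ be a set of latency functions. A {\em game over $\cL$} consists of a finite set $E$ of resources, a latency $\ell_e\in\cL$ for each $e\in E$, and a non-empty set $\Sigma_i$ of non-empty subsets of $E$ for each player $i\in[n]$. For a profile $\bs\in\prod_i\Sigma_i$, let $U_e(\bs)=\{i:e\in\sigma_i\}$ be the set of users of $e$. With $w(P)=\sum_{j\in P}w_j$, the vector $c(\bs)$ of {\em individual costs} is given by
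$$c_i(\bs)=w_i\sum_{e\in\sigma_i}\ell_e\bigl(w(U_e(\bs))\bigr).$$
For a distribution $\bp$ over profiles, put $c(\bp)=\sum_\bs p_\bs\, c(\bs)$. The {\em perceived cost} of player $i$ is $\alpha_i\cdot c(\bs)$, and her {\em gain} from switching to $x\in\Sigma_i$ is
$$g_i(\bs,x)=\alpha_i\cdot c(\bs)-(1+\epsilon)\,\alpha_i\cdot c(\bs_{-i},x).$$

\begin{definition}\label{def-cce}
A distribution $\bp$ is an {\bf $\epsilon$-approximate coarse correlated equilibrium} ($\epsilon$-CCE) if every player $i$ satisfies
$$\text{\rm (a)}\ \ \sum_\bs p_\bs\, g_i(\bs,x)\leq 0\ \text{ for all }x\in\Sigma_i,\qquad\qquad\text{\rm (b)}\ \ \sum_\bs p_\bs\, g_i(\bs,\sigma_i)\leq 0.$$
\end{definition}

\begin{definition}\label{def-pne}
A profile $\bs$ is an {\bf $\epsilon$-approximate pure Nash equilibrium} ($\epsilon$-PNE) if $g_i(\bs,x)\leq 0$ for all $i$ and all $x\in\Sigma_i$.
\end{definition}

These are the definitions of \cite{B14}, except for (b), which is the correction announced above. It reads $\epsilon\,\alpha_i\cdot c(\bp)\geq 0$, so it is automatic if $\epsilon=0$ or if perceived costs are non-negative. The point mass at an $\epsilon$-PNE is always an $\epsilon$-CCE.

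The two social functions of \cite{B14} have the common form
$$\SF(\bp)=\max_{b\in B}\ b\cdot c(\bp),$$
where $B=\{\beta_1+\cdots+\beta_n\}$ gives $\beta$-{\sf SUM} and $B=\{\beta_1,\ldots,\beta_n\}$ gives $\beta$-{\sf MAX}. A {\em social optimum} is a profile $\bo$ minimizing $\SF$; its value is positive. The worst-case price of anarchy $\CCPoA(\cL)$ is the supremum of $\SF(\bp)/\SF(\bo)$ over all games over $\cL$ and all their $\epsilon$-CCE. We define $\PPoA(\cL)$ in the same way from $\epsilon$-PNE. We assume that some game over $\cL$ has an $\epsilon$-PNE. Otherwise, by Lemma \ref{copy}, both suprema range over the empty set and there is no value to determine.

For a finite set $F$ of latency functions, let $\cone(F)$ and $\spn(F)$ be the sets of latency functions of the form $\sum_{f\in F}v_f f$ with non-negative and with real coefficients, respectively. The definitions in \cite{B14} allow real coefficients, while its programs use non-negative ones. We treat both classes.

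Finally, we write costs and gains as sums over resources. For $P,Q\subseteq[n]$, let $u(\ell,P)\in\R^n$ have $j$th entry $w_j\,\ell(w(P))$ if $j\in P$ and $0$ otherwise, and let
$$d_i(\ell,P,Q)=\alpha_i\cdot u(\ell,P)-(1+\epsilon)\,\alpha_i\cdot u\bigl(\ell,(P\setminus\{i\})\cup(Q\cap\{i\})\bigr).$$
Both $u$ and $d_i$ are linear in $\ell$, and any two profiles $\bs,{\bm\tau}$ satisfy
\begin{equation}\label{sum}
c(\bs)=\sum_{e\in E}u\bigl(\ell_e,U_e(\bs)\bigr),\qquad
g_i(\bs,\tau_i)=\sum_{e\in E}d_i\bigl(\ell_e,U_e(\bs),U_e({\bm\tau})\bigr).
\end{equation}

\section{The Main Result}\label{sec-main}

\begin{theorem}\label{main}
Let $\epsilon$, the weights, $\alpha$ and $\beta$ be arbitrary, and let $\SF$ be $\beta$-{\sf SUM} or $\beta$-{\sf MAX}.
\begin{enumerate}
\item[(i)] If $\cL$ is closed under multiplication by positive numbers, then $\PPoA(\cL)=\CCPoA(\cL)$. This applies in particular to $\cone(F)$ and $\spn(F)$.
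\item[(ii)] For these two classes, the value is determined by the primal-dual method. Precisely, the programs ${\sf PP}(F,b)$ and ${\sf DP}(F,b)$ below have the same value, and if $\overline{x}(F)$ is its maximum over $b\in B$, then
$$\PPoA(\cone(F))=\overline{x}(F),\qquad \PPoA(\spn(F))=\sup_{\text{finite }F'\subseteq\spn(F)}\overline{x}(F').$$
\end{enumerate}
\end{theorem}

We prove the two claims in two independent steps.

\bigskip
\noindent{\bf Step 1)} Turning a distribution into a profile.

\begin{lemma}[Copying Lemma]\label{copy}
Let $\cL$ be as in (i). Let $\bp$ be an $\epsilon$-CCE and $\bo$ a profile of a game over $\cL$. Then some game over $\cL$ has an $\epsilon$-PNE with cost vector $c(\bp)$ and a profile with cost vector $c(\bo)$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\bp$. The new game has resource set $E\times S$, and $(e,\bs)$ has latency $p_\bs\ell_e\in\cL$. The strategies of player $i$ are
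$$s_i=\bigcup_{\bs\in S}\sigma_i\times\{\bs\}\qquad\text{and}\qquad o'_i=o_i\times S.$$
The users of $(e,\bs)$ are $U_e(\bs)$ in the profile $\bm s$ and $U_e(\bo)$ in the profile $\bo'$. Summing (\ref{sum}) copy by copy, the costs $c'$ and gains $g'$ of the new game satisfy
\begin{align*}
c'({\bm s})&=\sum_\bs p_\bs\, c(\bs)=c(\bp), & g'_i({\bm s},o'_i)&=\sum_\bs p_\bs\, g_i(\bs,o_i)\leq 0,\\
c'(\bo')&=\sum_\bs p_\bs\, c(\bo)=c(\bo), & g'_i({\bm s},s_i)&=\sum_\bs p_\bs\, g_i(\bs,\sigma_i)\leq 0.
\end{align*}
The two inequalities come from Definition \ref{def-cce}, and they say that $\bm s$ is an $\epsilon$-PNE.
\end{proof}

Apply the lemma with a social optimum $\bo$. The new game has an $\epsilon$-PNE of social value $\SF(\bp)$, and its optimum is at most $\SF(\bo)$. Hence $\CCPoA(\cL)\leq\PPoA(\cL)$. The reverse inequality holds because every $\epsilon$-PNE is an $\epsilon$-CCE. This proves (i).

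\bigskip
\noindent{\bf Step 2)} Computing the value.

\medskip
The primal program ${\sf PP}(F,b)$ has a variable $v_f^{PQ}\geq 0$ for each $f\in F$ and $P,Q\subseteq[n]$. It is the total coefficient of $f$ on the resources used by $P$ at equilibrium and by $Q$ at the optimum. With all sums taken over $(f,P,Q)$, the program is
$$
\begin{array}{lll}
\text{maximize} & \sum v_f^{PQ}\ b\cdot u(f,P)\\[4pt]
\text{subject to} & \sum v_f^{PQ}\,d_i(f,P,Q)\leq 0,\quad \sum v_f^{PQ}\,d_i(f,P,P)\leq 0 & \forall i\in[n],\\[4pt]
& \sum v_f^{PQ}\ a\cdot u(f,Q)\leq 1 & \forall a\in B.
\end{array}
$$
Its dual ${\sf DP}(F,b)$ minimizes $\sum_{a\in B}\gamma_a$ over $y_i,z_i,\gamma_a\geq 0$ subject to
$$\sum_{i\in[n]}\bigl(y_i\,d_i(f,P,Q)+z_i\,d_i(f,P,P)\bigr)+\sum_{a\in B}\gamma_a\ a\cdot u(f,Q)\ \geq\ b\cdot u(f,P)\qquad\forall f,P,Q.$$
Since $v=0$ is primal feasible, strong duality gives the two programs the same value, which is $+\infty$ if the dual is infeasible.

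\begin{lemma}\label{lp}
$\PPoA(\cone(F))=\overline{x}(F)$.
\end{lemma}

\begin{proof}
Take a game with latencies $\ell_e=\sum_f v_f^e f$, where $v_f^e\geq0$, together with an $\epsilon$-PNE $\bs$ and a social optimum $\bo$. Merge the resources with the same users by setting
$$\widetilde v_f^{\,PQ}=\frac{1}{\SF(\bo)}\sum_{e:\ U_e(\bs)=P,\ U_e(\bo)=Q}v_f^e.$$
By (\ref{sum}), the four sums in the primal program become $b\cdot c(\bs)$, $g_i(\bs,o_i)$, $g_i(\bs,\sigma_i)$ and $a\cdot c(\bo)$, each divided by $\SF(\bo)$. So $\widetilde v$ is feasible, and for the best $b$ its value is $\SF(\bs)/\SF(\bo)$. This proves ``$\leq$''.

Conversely, let $v$ be feasible. For each pair $(P,Q)$ with $v^{PQ}\neq 0$, create a resource with latency $\sum_f v_f^{PQ}f$. Give player $i$ two strategies: the set $\sigma_i$ of resources with $i\in P$, and the set $o_i$ of resources with $i\in Q$. If all these sets are non-empty, we have a game over $\cone(F)$. By (\ref{sum}), the constraints say that $\bs$ is an $\epsilon$-PNE and that $\SF(\bo)\leq 1$. Thus $\PPoA(\cone(F))\geq\SF(\bs)\geq b\cdot c(\bs)$, which is the value of $v$.

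If some strategy is empty, fix any $\widetilde v$ from the first paragraph. It yields non-empty strategies because it comes from a game, and therefore so does the feasible solution $(1-t)v+t\widetilde v$ for $0<t<1$. Apply the previous bound to this solution and let $t\to0$. This proves ``$\geq$''.
\end{proof}

A game uses finitely many latencies. Hence the games over $\spn(F)$ are exactly the games over the sets $\cone(F')$ with $F'\subseteq\spn(F)$ finite. As $\overline{x}(F')$ is non-decreasing in $F'$, we may restrict to those $F'$ that contain the latencies of one fixed game with an $\epsilon$-PNE. Applying Lemma \ref{lp} to each of them completes the proof of (ii).\qed

\begin{remark}\label{rem-gain}
The programs of \cite{B14} replace the gain by the right-hand side of Equation (1) of that paper. That expression has the form (\ref{sum}), with $d_i$ replaced by
$$\widehat d_i(\ell,P,Q)=\begin{cases}\alpha_i\cdot u(\ell,P)&\text{if } i\in P\setminus Q,\\ -(1+\epsilon)\,\alpha_i\cdot u(\ell,P\cup\{i\})&\text{if } i\in Q\setminus P,\\ 0&\text{otherwise.}\end{cases}$$
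We used nothing about $d_i$ except its linearity in $\ell$. So Theorem \ref{main} and its proof hold word for word for the equilibria defined by $\widehat d_i$. As $\widehat d_i(\ell,P,P)=0$, condition (b) is then void for every $\alpha$ and $\epsilon$, and our programs for $\beta$-{\sf SUM} are those of \cite{B14}. For $\beta$-{\sf MAX}, the maximum over $b$ replaces the renumbering of the players used there.
\end{remark}

\section{Conclusions and Open Problems}\label{sec-concl}

The two prices of anarchy agree because an average over profiles can be realized as a sum over resources. Lemma \ref{copy} preserves the whole cost vector, so claim (i) holds for every positive social function that depends only on the expected individual costs.

The expected maximum cost, whose study is left open in \cite{B14}, is not of this kind, and the equality fails for it. Take unit weights, $\alpha=\beta=I$, $F=\{f\}$ with $f(x)=\min\{x,2\}$, and an even $n>4(1+\epsilon)$. Every game over $\cone(F)$ has $c_i(\bs_{-i},o_i)\leq 2c_i(\bo)$, so $\PPoA\leq 2(1+\epsilon)$. Now group the players in pairs. Each player chooses one of two resources of latency $f$ shared with her partner, or a private resource of latency $\frac n2 f$. Split each pair over its shared resources uniformly at random, and then move one uniformly random player to her private resource. Each player pays $\frac32-\frac1n$ in expectation, while a fixed strategy costs $\frac32-\frac1{2n}$ or $\frac n2$. This is an exact coarse correlated equilibrium with expected maximum cost $\frac n2>2(1+\epsilon)$, and the optimum is $1$.

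Copying does not preserve restrictions on the strategies, such as their being singletons. It would be interesting to know which restricted classes admit a similarly direct reduction.

\appendix
\section{The Two Departures from the Original Formulation}\label{app}

All examples have two players of unit weight and $\beta=I$. A constant latency is one that is constant on positive arguments.

\paragraph{Condition (b) cannot be dropped.}
Let $F=\{x\mapsto x\}$ and $\epsilon=1/30$, and let the perceived costs be $c_1$ and $2c_1-c_2$. Some games have an $\epsilon$-PNE, for instance the game with a single resource. In any $\epsilon$-PNE $\bs$, the inequality $g_2(\bs,\sigma_2)\leq0$ gives $c_2(\bs)\leq 2c_1(\bs)$, and $g_1(\bs,o_1)\leq 0$ gives $c_1(\bs)\leq 2(1+\epsilon)c_1(\bo)$. So $\PPoA\leq 6(1+\epsilon)=6.2$ for both social functions.

Now take resources $e_1,e_2,e_3$ with latencies $x$, $x$ and $15x$, and let
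$$\Sigma_1=\bigl\{\{e_1\},\{e_2\}\bigr\},\qquad\Sigma_2=\bigl\{\{e_1\},\{e_1,e_3\},\{e_2,e_3\}\bigr\}.$$
Let $\bp$ be uniform on $(\{e_1\},\{e_2,e_3\})$ and $(\{e_2\},\{e_1,e_3\})$. Then $c(\bp)=(1,16)$, and the perceived costs are $1$ and $-14$. A deviation to a singleton has expected perceived cost $1.5$ for either player. The other two deviations of player $2$ have expected perceived cost $-13.5$, and $-14\leq(1+\epsilon)(-13.5)=-13.95$. So $\bp$ satisfies (a). The profile $(\{e_2\},\{e_1\})$ has cost vector $(1,1)$, so the ratio of $\bp$ to the optimum is at least $8.5>6.2$ for both social functions.

Excluding $x=\sigma_i$ from Definition \ref{def-pne}, instead of adding (b), does not restore the equality. Keep $\alpha$ and $\epsilon$, and take constant latencies. Player $2$ then prefers an arbitrarily expensive private resource to a cheap one, so the pure price of anarchy is infinite. On the other hand, each $c_i$ now depends on $\sigma_i$ alone, so averaging (a) over the marginal of $\sigma_i$ yields (b). This gives $c_2(\bp)\leq 2c_1(\bp)\leq2(1+\epsilon)c_1(\bo)$, so the coarse correlated price of anarchy is finite.

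\paragraph{For Definition \ref{def-pne}, the programs must use $d_i$.}
Equation (1) of \cite{B14} is an identity when $\epsilon=0$ and $\alpha$ is diagonal, but not in general, and the difference affects the value. Take $\epsilon=0$, the constant latency $1$, the all-ones matrix $\alpha$ and the social function $\beta$-{\sf SUM}. In a pure equilibrium each player uses a cheapest strategy, so the price of anarchy is $1$. With $\widehat d_i$ in place of $d_i$, however, the primal program has a feasible solution of value $2$: set $v^{PQ}=\frac12$ on the pairs $(\{1\},\{2\})$, $(\{2\},\{1\})$, $(\{1\},\emptyset)$ and $(\{2\},\emptyset)$, and $v^{PQ}=0$ elsewhere.

\end{document}
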